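# Tight Bounds on the Gain from Collusion among Heterogeneous Workers Who Answer Once

Claude

*Autonomous unpublished manuscript*

The Peer Truth Serum for Crowdsourcing (Radanovic, Faltings and Jurca, 2016) is designed to make honesty the best-paid equilibrium for heterogeneous workers who each solve a single task. We show that this guarantee fails when strategies may depend on workers' private skills, and we determine how much of it can be recovered.

We consider all mechanisms that collect one answer per worker, base each payment on finitely many answers, pay nothing on average for guessing, and are strictly truthful under self-predicting beliefs. Suppose that all workers have the same distribution over $k$ answers, and that every pair of workers is self-predicting with parameter $\Delta$. For equally likely answers we find the smallest achievable worst-case ratio between the best equilibrium payoff and the honest payoff. For even $k$ it is exactly $1+\Delta(k/2-1)$, and it exceeds 1 for all $k\ge3$ and $\Delta>0$. The two-task Robust Peer Truth Serum attains it, whereas for $k\ge4$ the ratio of the $n$-task version grows linearly in $n$. If answers can have probability as low as $p$, the optimal ratio is $\Theta(1/p)$ for $k\ge5$ and fixed $\Delta>0$, however many tasks and peers are used.

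Additional Key Words and Phrases: Peer Prediction; Equilibrium Selection; Lower Bounds

## 1. INTRODUCTION

A requester who cannot check the answers of a crowd can still pay workers by comparing their answers with one another. Such payments create a game with many equilibria. The usual reason to expect the honest one is that no other equilibrium pays more.

[Dasgupta and Ghosh 2013] obtained this property for binary questions by subtracting agreement across tasks from agreement within a task. [Shnayder et al. 2016] showed that the same score works for larger answer spaces when distinct answers are negatively correlated. The Peer Truth Serum for Crowdsourcing (PTSC) of [Radanovic et al. 2016], and its finite version RPTSC, are intended to offer three further features together. Distinct answers may be positively correlated, within the limits of a *self-predicting* condition. Workers may differ in ways that only they know. And nobody has to solve more than one task.

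Other mechanisms give up one of these features. [Kamble et al. 2018] allow one task per worker, but compare symmetric equilibria of a homogeneous population. [Agarwal et al. 2017] handle heterogeneous workers by clustering them on the basis of many answers. The determinant mechanism of [Kong 2020] needs $2k$ tasks per worker for $k$ possible answers.

The known negative results do not say whether the three features are compatible. [Radanovic and Faltings 2015] rule out truthfulness when heterogeneous beliefs are unrestricted. [Gao et al. 2016] obtain better-paid dishonest equilibria by giving workers an additional cheap signal about the task. [Frongillo et al. 2025] study the equilibria of particular mechanisms when signals are richer than reports. The recent bounds of [Aznag et al. 2026; Kong 2026] concern the number of tasks that two agents must share for dominant truthfulness. We know of no earlier tight bound, over all mechanisms, on what heterogeneous workers with one task each can gain by moving to another equilibrium.

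### Contributions

We show that the three features cannot be combined with optimality of honesty, and we quantify the loss. The obstacle is *sorting*: groups with different skills divide the answer labels among themselves, so that each worker can match only peers who perceive what she perceives. Sorting needs no information about a task beyond the worker's own evaluation.

Call a mechanism *proper* if it uses finitely many reports, pays zero on average for guessing, and is strictly truthful under self-prediction. Under the belief assumptions of [Radanovic et al. 2016], the gain from changing equilibrium is unbounded for every proper mechanism. We therefore study *regular* populations, in which all workers have the same answer distribution and every pair of workers is self-predicting with parameter $\Delta$. For these we prove the following.

— With $k$ equally likely answers, the optimal worst-case gain is the harmonic mean of $1+\Delta(\lceil k/2\rceil-1)$ and $1+\Delta(\lfloor k/2\rfloor-1)$. RPTSC with two tasks attains it.

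— With answer probabilities at least $p$ and $k\ge5$, the optimal gain lies between $\Delta^3/(54p)$ and $1/(2p)$.

— For $k\ge4$ equally likely answers, we compute the worst-case gain under RPTSC exactly. It is linear in the number of tasks.

— With equally likely answers, a second answer per worker removes the gain, provided that workers apply one strategy independently to both tasks.

The lower bounds for arbitrary mechanisms use weakly correlated evaluations, and tasks whose hidden state is richer than their correct answer. For mechanisms with a single peer, $\Delta=1$ and $k$ a power of two, we obtain the tight bound without either device.

Our arguments build on three earlier ideas. A mechanism cannot distinguish dishonest play in one population from honest play in another, as used for relabelings by [Kong and Schoenebeck 2019]. Expected payments from finite samples are polynomials [Aznag et al. 2026; Kong 2026]. Truthfulness under self-prediction forces larger rewards for rarer answers [Frongillo and Witkowski 2017; Faltings et al. 2017]. All proofs are in the Appendix.

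## 2. SORTING IN THE PEER TRUTH SERUM

### 2.1. The mechanism

To pay a worker who reports $y$, RPTSC samples one report from each of $n\ge2$ tasks. One of them comes from a *peer* who solved the worker's own task. Let $R(y)$ be the frequency of $y$ in the sample. The payment is $\mathbb 1[\text{peer reports }y]/R(y)-1$ if $R(y)>0$, and zero otherwise. We set the scaling parameter to 1.

Let $Q$ be the distribution of a random report, and let $Q'$ be the worker's belief about her peer's report. By Lemma 4.1 of [Radanovic et al. 2016], her expected payment is

$$\psi_n(Q(y))\,\bigl(Q'(y)-Q(y)\bigr),\qquad \psi_n(u)=\sum_{j=0}^{n-2}(1-u)^j. \tag{1}$$

Note that $u\psi_n(u)=1-(1-u)^{n-1}$. For $n=2$ the weight is constant, and (1) is the Dasgupta–Ghosh score.

Theorem 4.7 of that paper shows that, for large enough $n$, honesty is the most profitable equilibrium when workers use a common strategy. Its Section 3.2 extends the conclusions to different strategies by averaging them. Averaging is valid when a worker's strategy is independent of her skills. The next example shows that it can fail otherwise.

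### 2.2. Example

An image has one of two colors and one of two shapes, and the four combinations are equally likely. Half of the workers are *color specialists*. They get the color right with probability $0.95$ and, independently, the shape with probability $0.55$. The others are *shape specialists*, with the probabilities exchanged.

Consider a color specialist with evaluation $x$. The table gives the relative increase, over the prior $1/4$, of the probability that her peer's evaluation is $y$.

| $y$ agrees with $x$ in | both | color only | shape only | neither |
|---|---|---|---|---|
| peer is a color specialist | 0.8281 | 0.7919 | −0.8081 | −0.8119 |
| peer is a shape specialist | 0.1881 | −0.0081 | −0.0081 | −0.1719 |
| random peer | 0.5081 | 0.3919 | −0.4081 | −0.4919 |

Every row is largest at $y=x$. Against a random peer the self-predictor is $0.3919/0.5081<0.78$. For $n=11$, the optimality condition (11) of [Radanovic et al. 2016] allows values up to $0.80$, so it is satisfied. Honesty pays $0.5081c$, where $c=1-(3/4)^{n-1}$.

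Now let color specialists use two of the labels to report the color they see. Let shape specialists use the other two to report the shape. All labels still have frequency $1/4$. By (1), a worker expects $0.81c$ from her prescribed label, $-0.81c$ from the other label of her group, and $\pm0.09c$ from the remaining two. This is a strict equilibrium, and it pays every worker about 59% more than honesty.

## 3. FORMAL SETTING

### 3.1. Tasks and workers

The answer space $\mathcal X$ has $k\ge2$ elements. Tasks have independent and identically distributed hidden states $\omega$. Workers have private types $\theta$ from a finite set, drawn independently of each other and of the states, with probabilities $\lambda_\theta>0$.

Each worker solves one task. A worker of type $\theta$ obtains evaluation $x$ with probability $C_\theta(x|\omega)$, independently of other workers given states and types. We call this description a *population*. Write $P_\theta(x)=\mathbb E\,C_\theta(x|\omega)$ and $P=\sum_\theta\lambda_\theta P_\theta$.

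A *profile* $S$ gives the probability $S_\theta(y|x)$ that type $\theta$ reports $y$ after evaluation $x$. In the *honest* profile, $y=x$.

### 3.2. Workers' beliefs

Let $X$ and $X'$ be the evaluations of a worker and her peer, and let $\theta$ and $\theta'$ be their types. Define

$$r_\theta(x,y)=\frac{\Pr(X'=y\mid X=x,\theta)}{P(y)}-1,\qquad r_{\theta\theta'}(x,y)=\frac{\Pr(X'=y\mid X=x,\theta,\theta')}{P_{\theta'}(y)}-1 .$$

Throughout, $0<p\le1/k$ and $0<\Delta\le1$.

*Definition 3.1.* A population is $(p,\Delta)$-*admissible* if $P\ge p$ pointwise and, whenever $P_\theta(x)>0$,

$$-1<r_\theta(x,y)<\Delta\, r_\theta(x,x)\qquad\text{for all }y\ne x. \tag{2}$$

It is $(p,\Delta)$-*regular* if $P_\theta=P\ge p$ for all $\theta$ and every $r_{\theta\theta'}$ satisfies (2).

Condition (2) says that beliefs are fully mixed and self-predicting with self-predictor at most $\Delta$, as in [Radanovic et al. 2016]. It implies $r_\theta(x,x)>0$, because $\sum_yP(y)r_\theta(x,y)=0$. Regular populations are admissible, by averaging over $\theta'$.

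### 3.3. Mechanisms and equilibria

A *mechanism* $\tau$ pays a worker a function of her report and a fixed finite list of other workers' reports. The list may contain any number of reports on her own task and on other tasks. Internal randomization is averaged out.

A mechanism is *single-peer* if the list has one report on her task and at most one on each other task. It is *neutral* if relabeling all reports in the same way leaves the payment unchanged. RPTSC has both properties.

A profile is an *equilibrium* if every report it uses is a best response given the worker's type and evaluation. It is *strict* if these best responses are unique. Let $W(S)$ be the expected payment of a random worker.

*Definition 3.2.* A mechanism is $(p,\Delta)$-*proper* if:

(P1) in every population and profile, a worker who does not look at her task expects zero from each report;

(P2) honesty is a strict equilibrium in every $(p,\Delta)$-admissible population.

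These are the guarantees of Proposition 4.2 and Theorem 4.3 in [Radanovic et al. 2016]. They imply $W(\text{honest})>0$ in admissible populations, since honesty strictly beats a constant report.

*Definition 3.3.* The *collusion ratio* $\mathrm{CR}(\tau)$ of a $(p,\Delta)$-proper mechanism is the supremum of $W(S)/W(\text{honest})$ over $(p,\Delta)$-regular populations and their equilibria $S$. Its infimum over $(p,\Delta)$-proper mechanisms is $\mathrm{CR}^*(k,p,\Delta)$.

We leave effort costs out of the ratio. Every equilibrium that we construct pays each type a positive amount. By (P1), it remains an equilibrium with costly effort once payments are scaled up sufficiently.

## 4. ANALYZING THE GAIN FROM COLLUSION

### 4.1. Admissible populations

Without regularity there is no finite guarantee.

PROPOSITION 4.1. *For every $(p,\Delta)$-proper mechanism, $W(S)/W(\text{honest})$ is unbounded over $(p,\Delta)$-admissible populations and their strict equilibria $S$.*

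The proof uses groups that perceive the same feature but attach conflicting labels to it. Regularity excludes such conflicts.

### 4.2. Equally likely answers

Let $\mathrm{hm}(a,b)=2ab/(a+b)$, and define

$$\rho(k,\Delta)=\mathrm{hm}\bigl(1+\Delta(\lceil k/2\rceil-1),\;1+\Delta(\lfloor k/2\rfloor-1)\bigr).$$

For even $k$ this is $1+\Delta(k/2-1)$. It exceeds 1 for every $k\ge3$.

THEOREM 4.2. *For all $k\ge2$ and $\Delta\in(0,1]$, we have $\mathrm{CR}^*(k,1/k,\Delta)=\rho(k,\Delta)$. More precisely:*

*(a) Under RPTSC with $n=2$, no profile in a $(1/k,\Delta)$-regular population pays any type more than $\rho(k,\Delta)$ times its honest payoff.*

*(b) For every $(1/k,\Delta)$-proper mechanism and every $c<\rho(k,\Delta)$, some $(1/k,\Delta)$-regular population has a strict equilibrium $S$ with $W(S)\ge c\,W(\text{honest})$. If the mechanism is neutral, every type gains this factor.*

Thus any allowance for positive correlation between distinct answers rules out optimality of honesty when $k\ge3$. This holds even though the mechanism knows the prior.

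For the lower bound, we build a population whose sorted reports have the same statistical form as its honest reports, with all covariances multiplied by almost $\rho$. The sorted reports are also the honest reports of another admissible population, and truthfulness for that population makes sorting an equilibrium. Finally, the expected payment is a polynomial in the covariance and vanishes at zero. Near zero, it must therefore grow at least proportionally.

A version of the bound holds when a task is fully described by its correct answer.

PROPOSITION 4.3. *Let $k\ge4$ be a power of two. For every single-peer $(1/k,1)$-proper mechanism, the bound $\mathrm{CR}(\tau)\ge k/2$ already holds over regular populations in which the state is the correct answer and is every worker's most likely evaluation.*

### 4.3. Rare answers

When answers have unequal probabilities, truthfulness requires larger rewards for agreement on rare ones. A small group of skilled workers can then profit by occupying the rare labels.

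THEOREM 4.4. *For all $k\ge2$, we have $\mathrm{CR}^*(k,p,\Delta)\le1/(2p)$. For $k\ge5$,*

$$\mathrm{CR}^*(k,p,\Delta)\ \ge\ \frac{\Delta^3}{54\,p},$$

*and every single-peer $(p,\Delta)$-proper mechanism has $\mathrm{CR}(\tau)\ge\Delta/(6p)$.*

The lower bound does not depend on the number of reports used. A mechanism with many reports could try to detect informative use of the rare labels and reduce payments in response. At weak correlations, this requires a payment polynomial whose lowest-order term has high degree. A high degree, however, amplifies the gain from Theorem 4.2 exponentially.

### 4.4. The number of tasks in RPTSC

THEOREM 4.5. *(a) Let $k\ge4$ and $p=1/k$. For every $n\ge2$, RPTSC is $(p,\Delta)$-proper and has collusion ratio exactly*

$$\rho(k,\Delta)\cdot\frac{n-1}{k\,\bigl(1-(1-1/k)^{n-1}\bigr)} .$$

*(b) Let $k$ and $p$ be arbitrary, $\Delta<1$, and $n-1=\lceil p^{-1}\ln\frac1{1-\Delta}\rceil$. Then RPTSC is $(p,\Delta)$-proper and has collusion ratio at most $2(n-1)$.*

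For four equally likely answers, part (a) gives the following ratios.

| | $n=2$ | $n=10$ | $n=30$ | $n=100$ |
|---|---|---|---|---|
| $\Delta=0.5$ | 1.5 | 3.6 | 10.9 | 37.1 |
| $\Delta=1$ | 2 | 4.9 | 14.5 | 49.5 |

Against a common strategy, increasing $n$ only relaxes the conditions on $\Delta$. Against sorting, it has a cost. For $\Delta\le1/2$, the choice in part (b) gives a ratio of at most $2+4\Delta/p$. By Theorem 4.4, this is within a constant factor of the best single-peer mechanism when $k\ge5$.

### 4.5. Two answers per worker

A sorting worker repeats her labels unusually often, which can be observed only if she answers more than once. Suppose that each worker solves two independent tasks. For each answer, pay her the RPTSC score with $n=2$, minus the fine

$$\frac{k^2}{2}\Bigl(\mathbb 1[\text{her peer's two reports coincide}]-\frac1k\Bigr). \tag{3}$$

PROPOSITION 4.6. *Suppose that each worker applies one strategy independently to both tasks. In every $(1/k,\Delta)$-regular population, honesty is a strict equilibrium of this mechanism and maximizes $W$ over all profiles. Guessing earns at most zero, and exactly zero against honest workers.*

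The proof of Theorem 4.2(b) needs (P1) only against honest regular populations. The improvement from $\rho$ to 1 is therefore due to the second answer, and not to the weaker form of (P1).

## 5. CONCLUSIONS

When workers answer once and may act on their private skills, no proper mechanism keeps honesty the best-paid equilibrium for three or more answers that may be positively correlated. For regular populations, we have determined the unavoidable loss exactly under a uniform prior. For priors bounded below by $p$, we have determined it up to a factor depending only on $\Delta$, provided that $k\ge5$.

For general priors, the exact dependence on $\Delta$ remains open, as do the cases $k=3$ and $k=4$. We also do not know whether two answers per worker restore optimality when the prior is unknown, or when a worker may choose her two reports jointly.

## REFERENCES

A. Agarwal, D. Mandal, D. C. Parkes, and N. Shah. 2017. Peer Prediction with Heterogeneous Users. In *EC*.

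A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. 2026. Sample Complexity of Peer Prediction. arXiv:2608.16838.

P. Borwein and T. Erdélyi. 1995. *Polynomials and Polynomial Inequalities*. Springer.

A. Dasgupta and A. Ghosh. 2013. Crowdsourced Judgement Elicitation with Endogenous Proficiency. In *WWW*.

B. Faltings, R. Jurca, and G. Radanovic. 2017. Peer Truth Serum: Incentives for Crowdsourcing Measurements and Opinions. arXiv:1704.05269.

R. Frongillo, I. Kash, and M. Monroe. 2025. Peer Prediction with More Signals than Reports. arXiv:2503.16280.

R. Frongillo and J. Witkowski. 2017. A Geometric Perspective on Minimal Peer Prediction. *ACM Trans. Econ. Comput.* 5, 3.

A. Gao, J. R. Wright, and K. Leyton-Brown. 2016. Incentivizing Evaluation via Limited Access to Ground Truth: Peer-Prediction Makes Things Worse. arXiv:1606.07042.

V. Kamble, D. Marn, N. Shah, A. Parekh, and K. Ramchandran. 2018. A Truth Serum for Large-Scale Evaluations. arXiv:1507.07045.

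Y. Kong. 2020. Dominantly Truthful Multi-task Peer Prediction with a Constant Number of Tasks. In *SODA*.

Y. Kong. 2026. Limits of Finite-Sample Dependence Measures under Data Processing Inequality. arXiv:2606.14225.

Y. Kong and G. Schoenebeck. 2019. An Information Theoretic Framework for Designing Information Elicitation Mechanisms That Reward Truth-telling. *ACM Trans. Econ. Comput.* 7, 1.

G. Radanovic and B. Faltings. 2015. Incentives for Subjective Evaluations with Private Beliefs. In *AAAI*.

G. Radanovic, B. Faltings, and R. Jurca. 2016. Incentives for Effort in Crowdsourcing Using the Peer Truth Serum. *ACM Trans. Intell. Syst. Technol.* 7, 4, Article 48.

V. Shnayder, A. Agarwal, R. Frongillo, and D. C. Parkes. 2016. Informed Truthfulness in Multi-Task Peer Prediction. In *EC*.

# Appendix

## A. NOTATION

| Symbol | Meaning |
|---|---|
| $P$, $Q$ | Distributions of a random evaluation and a random report |
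| $K_{yz}$ | $\Pr(\text{worker reports }y,\text{ peer reports }z)-Q(y)Q(z)$ |
| $U_y$ | $\mathbb E[\text{payment}\cdot\mathbb 1[\text{own report is }y]]$, so that $W=\sum_yU_y$ |
| $A(B,B')$, $d(B)$ | Sum of a matrix over $B\times B'$, and of a vector over $B$ |
| $t^+$ | $\max(t,0)$ |
| $f_x$ | Vectors with $\langle f_x,f_y\rangle=\mathbb 1[x=y]/P(x)-1$ and $\sum_xP(x)f_x=0$ |

One can take $f_x=e_x/\sqrt{P(x)}-\sum_y\sqrt{P(y)}\,e_y$, where the $e_x$ are orthonormal.

## B. PROOFS

We first prove three auxiliary lemmas. The first gives the upper bounds, and the other two give the lower bounds.

LEMMA B.1. *Let $A$ be a matrix on $\mathcal X\times\mathcal X$ with zero row and column sums. Let $d\ge0$ be a vector, and let $\phi\not\equiv0$ be affine, nonnegative and nondecreasing on $[0,1]$. Suppose that $A(B,B')\le d(B)\,\phi(P(B'))$ for all $B,B'\subseteq\mathcal X$. Let $(B_y)$ and $(B'_y)$ be partitions of $\mathcal X$, with empty blocks allowed, and let $u=\max_yP(B'_y)$. Then*

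$$\sum_yA(B_y,B'_y)^+\le d(\mathcal X)\cdot\mathrm{hm}\bigl(\phi(u),\phi(1-u)\bigr).$$

PROOF. Put $\alpha=\phi(u)$ and $\beta=\phi(1-u)$. If $u\le1/2$, the sum is at most $\alpha\,d(\mathcal X)$, and $\alpha\le\mathrm{hm}(\alpha,\beta)$.

Otherwise let $P(B'_1)=u$, $s=d(B_1)$ and $s'=d(\mathcal X)-s$. The terms with $y\ne1$ total at most $\beta s'$. The zero sums give $A(B_1,B_1')=A(\mathcal X\setminus B_1,\mathcal X\setminus B'_1)$, so the remaining term is at most $\min(\alpha s,\beta s')$. With $\gamma=2\beta/(\alpha+\beta)\in[0,1]$, the whole sum is at most

$$\gamma\alpha s+(1-\gamma)\beta s'+\beta s'=\mathrm{hm}(\alpha,\beta)\,(s+s').\qquad\square$$

We apply this lemma to *weighted agreement* mechanisms, in which report $y$ has expected payment $w_y(Q)(Q'(y)-Q(y))$ with $w_y\ge0$. These mechanisms satisfy (P1) and include RPTSC. For two types in a regular population, put

$$A(x,x')=P(x)P(x')\,r_{\theta\theta'}(x,x'),\qquad d(x)=P(x)\,r_{\theta\theta'}(x,x).$$

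The matrix $A$ is the joint distribution of their evaluations minus the product of the marginals, so its rows and columns sum to zero.

A pure strategy partitions the evaluations according to the report. Hence the payoff of type $\theta$ is the average of

$$\sum_yw_y(Q)\,A(B_y,B'_y) \tag{4}$$

over the peer's type $\theta'$ and over pure strategies drawn independently from $S_\theta$ and $S_{\theta'}$. Its honest payoff is the average of $\sum_xw_x(P)A(x,x)$ over $\theta'$. It therefore suffices to compare these two expressions for each pair of types.

For the lower bounds we use *spherical populations*. The state $\omega$ is uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$, so that $\mathbb E\,\omega\omega^{\mathsf T}=I$. Evaluations follow

$$C_\theta(x|\omega)=P_\theta(x)\bigl(1+\langle v_{\theta,x},\omega\rangle\bigr),\qquad\sum_xP_\theta(x)v_{\theta,x}=0,\qquad\|v_{\theta,x}\|<D^{-1/2}.$$

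We fix a sufficiently large $D$, depending only on $k$. Here $r_{\theta\theta'}(x,y)=\langle v_{\theta,x},v_{\theta',y}\rangle$, and the left inequality in (2) is automatic.

Under a profile $S$, a random report on a task with state $\omega$ equals $y$ with probability

$$\mu_y(\omega)=Q(y)+\langle M_y,\omega\rangle,\qquad M_y=\sum_{\theta,x}\lambda_\theta P_\theta(x)S_\theta(y|x)\,v_{\theta,x}.$$

We call $(Q,M)$ the *summary* of the profile. We have $K_{yz}=\langle M_y,M_z\rangle$, and a worker with vector $v$ has belief $Q'(y)=Q(y)+\langle v,M_y\rangle$.

LEMMA B.2. *Fix a mechanism satisfying (P1), and consider spherical populations.*

*(a) There are vectors $g_y$ in the span $L$ of the $M_z$, depending only on the summary, such that a worker with vector $v$ expects $\langle v,g_y\rangle$ from report $y$. Moreover, $U_y=\langle M_y,g_y\rangle$.*

*(b) For fixed $Q$, each $U_y$ is a polynomial in the entries of $K$.*

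*For a single-peer mechanism, $U_y$ is a linear function of $K$ for fixed $Q$, in arbitrary populations.*

PROOF. Let $T_y(\omega)$ be the expected payment for report $y$ when the worker's task has state $\omega$. It is determined by the summary, and it depends on $\omega$ only through the projection of $\omega$ onto $L$. By (P1), $\mathbb E\,T_y=0$.

The worker's posterior has density $1+\langle v,\omega\rangle$, so she expects $\langle v,g_y\rangle$ with $g_y=\mathbb E[\omega T_y(\omega)]$. Reflection in $L$ preserves both $T_y$ and the law of $\omega$, so $g_y\in L$. Also $U_y=\mathbb E[\mu_yT_y]=\langle M_y,g_y\rangle$.

For (b), $U_y$ is a fixed linear combination of probabilities of report lists. Each such probability is a product, over tasks, of moments $\mathbb E\prod_j\mu_{y_j}(\omega)$. A product of an odd number of factors $\langle M_{y_j},\omega\rangle$ has mean zero. For an even number, the mean is a constant times the sum, over pairings of the factors, of the products of the corresponding entries of $K$. The constant depends only on $D$ and the number of factors. This follows from Wick's formula, because a standard Gaussian vector is $\omega$ times an independent scalar.

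For a single-peer mechanism, report $y$ earns $\sum_zQ'(z)t_{yz}(Q)$ for some functions $t_{yz}$. Condition (P1) gives $\sum_zQ(z)t_{yz}(Q)=0$. Hence $U_y=\sum_zK_{yz}t_{yz}(Q)$. □

For the last lemma, split $\mathcal X$ into parts $\mathcal X_1,\mathcal X_2$ of sizes $k_1,k_2\ge2$, and let $P\ge p$ be constant on each part. We also allow $\mathcal X_2=\emptyset$, in which case all terms with index 2 are omitted. Let $\Pi_i$ be the orthogonal projection onto the vectors that are supported on $\mathcal X_i$ and sum to zero. Define

$$K(s_1,s_2)=\frac{s_1}{k_1-1}\Pi_1+\frac{s_2}{k_2-1}\Pi_2 .$$

Its two blocks have traces $s_1$ and $s_2$.

LEMMA B.3 (SORTING). *For all sufficiently small $s_1,s_2,\delta>0$, there are a $(p,\Delta)$-regular spherical population with prior $P$ and a profile $S$ such that:*

*(a) the honest covariance tends to $K\bigl((s_1+s_2)/\rho(k_1,\Delta),\,0\bigr)$ as $\delta\to0$;*

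*(b) $S$ has report distribution $P$ and covariance $K(s_1,s_2)$;*

*(c) under every $(p,\Delta)$-proper mechanism, $S$ is an equilibrium that pays each type a positive amount. It is strict if $\mathcal X_2=\emptyset$.*

PROOF. *Part 1: one specialist.* Fix $B\subset\mathcal X_1$ of size $a=\lceil k_1/2\rceil$, and let $b=k_1-a$. Define a symmetric matrix $Z$ on $\mathcal X_1$ as follows.

— Its diagonal entries are $b/(1+\Delta(a-1))$ on $B$, and $a/(1+\Delta(b-1))$ on $\mathcal X_1\setminus B$.

— Within each of these two sets, the off-diagonal entries are $\Delta$ times the diagonal entry.

— The entries between the two sets are $-1$.

The rows of $Z$ sum to zero. A zero-sum vector supported on one of the two sets is an eigenvector, with eigenvalue $1-\Delta$ times the diagonal entry. The vector equal to $b$ on $B$ and $-a$ elsewhere has eigenvalue $k_1$. Thus $Z$ is positive semidefinite, and it is the Gram matrix of vectors $z_x$ that sum to zero.

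Put $\zeta=\sum_{x\in B}z_x$. Then

$$\langle z_x,\zeta\rangle=\begin{cases}b&x\in B,\\-a&x\notin B,\end{cases}\qquad\|\zeta\|^2=ab,\qquad\frac{2\|\zeta\|^2}{\operatorname{tr}Z}=\rho(k_1,\Delta). \tag{5}$$

*Part 2: the population.* A type is a tuple $\theta=(i,\sigma,y,y')$. Here $i$ indexes a part, $\sigma$ is a permutation of $\mathcal X_1$, and $y\ne y'$ belong to $\mathcal X_i$. The $N_i$ types with index $i$ each have probability $\lambda_i=P(\mathcal X_i)/N_i$.

Give each type its own copy $z^\theta_x,\zeta^\theta$ of the vectors from Part 1. Place these copies, and one shared family $(f_x)$, in mutually orthogonal subspaces. Set $P_\theta=P$ and

$$v_{\theta,x}=\begin{cases}\varepsilon_i\,z^\theta_{\sigma(x)}+\delta f_x&x\in\mathcal X_1,\\ \delta f_x&x\in\mathcal X_2.\end{cases}$$

With $q$ the value of $P$ on $\mathcal X_1$, choose $\varepsilon_i>0$ so that $s_i=2\|\zeta\|^2q^2N_i\lambda_i^2\varepsilon_i^2$. The norm constraint holds when $s_1,s_2,\delta$ are small.

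The contribution of the private vectors to $r_{\theta\theta'}$ satisfies the right inequality of (2) weakly. The shared vectors increase every diagonal entry and decrease every other entry. Hence the population is regular.

Under honesty, the shared vectors contribute $O(\delta^2)$ to $K$. The private vectors contribute a matrix on $\mathcal X_1$ that has zero row sums and is invariant under permutations of $\mathcal X_1$. This matrix is a multiple of $\Pi_1$. By (5), its trace is

$$q^2\operatorname{tr}Z\sum_iN_i\lambda_i^2\varepsilon_i^2=\frac{s_1+s_2}{\rho(k_1,\Delta)}.$$

This proves (a).

*Part 3: the sorted profile.* Type $(i,\sigma,y,y')$ reports $y$ if $x\in\mathcal X_1$ and $\sigma(x)\in B$. Otherwise it reports $y'$.

Given $i$, $\sigma$ and $x$, the report is uniform on $\mathcal X_i$. After averaging over types, the report therefore has distribution $P$ for every evaluation $x$. Thus $Q=P$, and the shared vectors cancel in $M$. What remains is

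$$M_x=\sum_{\theta=(i,\sigma,y,y')}q\lambda_i\varepsilon_i\,\bigl(\mathbb 1[x=y]-\mathbb 1[x=y']\bigr)\,\zeta^\theta . \tag{6}$$

Consequently $K=\sum_\theta q^2\lambda_i^2\varepsilon_i^2\|\zeta\|^2(e_y-e_{y'})(e_y-e_{y'})^{\mathsf T}$. The types with index $i$ contribute a multiple of $\Pi_i$ with trace $s_i$. This proves (b).

*Part 4: equilibrium.* Form a second spherical population with the same types, in which a worker observes only the report that $S$ prescribes for her. The vector for each of her two possible evaluations is the $P$-weighted average of the $v_{\theta,x}$ that lead to it. Up to components orthogonal to $L$, it is a positive multiple of $\zeta^\theta$ for $y$ and a negative multiple for $y'$.

Honesty in this second population has the same summary as $S$, and hence the same vectors $g_x$. By (6), $\langle\zeta^\theta,M_x\rangle$ is positive at $x=y$, negative at $x=y'$, and zero elsewhere. So the second population is admissible. By (P2), the function $x\mapsto\langle\zeta^\theta,g_x\rangle$ has its unique maximum at $y$ and its unique minimum at $y'$.

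Return to the original population. The space $L$ lies in the span of the mutually orthogonal vectors $\zeta^{\theta'}$. So by (5), for every $g\in L$,

$$\langle v_{\theta,x},g\rangle=\langle\zeta^\theta,g\rangle\cdot\begin{cases}\varepsilon_i/a&x\in\mathcal X_1,\ \sigma(x)\in B,\\-\varepsilon_i/b&x\in\mathcal X_1,\ \sigma(x)\notin B,\\0&x\in\mathcal X_2.\end{cases}$$

The prescribed report is therefore a best response, and it is the only one when $x\in\mathcal X_1$. The payoff of type $\theta$ is $q\varepsilon_i\langle\zeta^\theta,g_y-g_{y'}\rangle>0$. □

### Proof of Proposition 4.1

Identify $\mathcal X$ with $\mathbb Z_k$. Take equally likely types $j\in\mathbb Z_k$, each with uniform $P_j$. Let $(f'_x)$ be a copy of $(f_x)$ in an orthogonal subspace, and set $v_{j,x}=\delta f_x+\varepsilon f'_{x+j}$ for a small fixed $\varepsilon>0$.

Under honesty, $M_y=\delta f_y/k$ and $r_j(x,y)=\delta^2(k\mathbb 1[x=y]-1)$. So the population is admissible. By Lemma B.2, $W(\text{honest})\to0$ as $\delta\to0$.

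If type $j$ reports $x+j$, then $M_y=\varepsilon f'_y/k$. This is the honest summary of the admissible one-type population with $v_y=\varepsilon f'_y$. Since $\delta f_x$ is orthogonal to $L$, a worker who is told to report $y$ has the same payoffs as a worker with evaluation $y$ in that population. By (P2), the profile is a strict equilibrium. Its payoff is positive and independent of $\delta$. □

### Proof of Theorem 4.2

*(a)* With uniform $P$ and honest peers, RPTSC with any $n$ pays a fixed positive multiple of $r_\theta(x,y)$. So it is proper.

Regularity gives the hypothesis of Lemma B.1 with $\phi(u)=(1-\Delta)/k+\Delta u$. Also $\operatorname{tr}A=d(\mathcal X)/k$. Writing $u=j/k$ for an integer $j$, we obtain

$$\sum_yA(B_y,B'_y)^+\le\mathrm{hm}\bigl(1+\Delta(j-1),\,1+\Delta(k-j-1)\bigr)\operatorname{tr}A\le\rho(k,\Delta)\operatorname{tr}A. \tag{7}$$

The last step holds because the two arguments have a fixed sum, so their harmonic mean is largest when they are closest. Now apply (4) with $w_y=1$.

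*(b)* Apply Lemma B.3 with $\mathcal X_1=\mathcal X$, and write $\rho=\rho(k,\Delta)$. Let $V(s)$ be the value of $W$ at uniform $Q$ and covariance $K(s)$.

By Lemma B.2, $V$ is a polynomial with $V(0)=0$. By Lemma B.3(c), it is positive for small $s>0$. Hence $V(s)=c_0s^j(1+O(s))$ for some $c_0>0$ and $j\ge1$. The strict equilibrium $S$ then satisfies

$$\lim_{s\to0}\,\lim_{\delta\to0}\frac{W(S)}{W(\text{honest})}=\lim_{s\to0}\frac{V(s)}{V(s/\rho)}=\rho^j\ge\rho .$$

Now suppose that the mechanism is neutral. Any type can be carried to any other by relabeling the evaluations, which acts on $\sigma$, and by relabeling the pairs $(y,y')$. Each operation preserves the population up to an orthogonal map of $\mathbb R^D$. In either profile, it changes the reports at most by a common relabeling. All types therefore have equal payoffs within each profile. □

*Remark.* The summary of $S$ is also the honest summary of the regular one-type population with $v_y=kM_y$. Polynomiality does not use (P1), and $V(0)=0$ follows by continuity from $V(s)=\sum_y\langle M_y,g_y\rangle$, since the $g_y$ are bounded. So part (b) needs (P1) only against honest regular populations, as stated in Section 4.5.

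### Proof of Proposition 4.3

Let $H$ be a Hadamard matrix of order $m=k/2$. Write answers as pairs $(i,s)\in[m]\times\{\pm1\}$, and put $\chi_j(i,s)=sH_{ij}$. Under the uniform distribution, the functions $\chi_j$ are orthonormal and have mean zero.

Let the correct answer $\omega$ and the type $j\in[m]$ be uniform. For $0\le\delta<1/2$, set

$$C_j(x|\omega)=\frac1k\Bigl(1+\tfrac12\chi_j(x)\chi_j(\omega)+\delta\,(k\mathbb 1[x=\omega]-1)\Bigr).$$

Every type has uniform evaluations, and

$$r_{jj'}(x,y)=\Bigl(\tfrac14\mathbb 1[j=j']+\tfrac\delta2\Bigr)\chi_j(x)\chi_j(y)+\tfrac\delta2\chi_{j'}(x)\chi_{j'}(y)+\delta^2(k\mathbb 1[x=y]-1).$$

For $\delta>0$, this has its unique maximum at $y=x$, so the population is $(1/k,1)$-regular. The correct answer is also the unique most likely evaluation.

Let type $j$ report $(j,\chi_j(x))$. At $\delta=0$, the covariance between reports $(i,s)$ and $(i',s')$ is

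$$\frac{ss'\,\mathbb 1[i=i']}{4k^2m}\ \text{ under honesty},\qquad\frac{ss'\,\mathbb 1[i=i']}{4k^2}\ \text{ under this profile}.$$

In both cases $Q$ is uniform.

At $\delta=0$, a worker's posterior about $\omega$ depends only on her prescribed report. The profile is thus honest play in a one-type population with $r=ss'\mathbb 1[i=i']/4$, which is admissible. By (P2), it is a strict equilibrium with positive payoff. By the linearity in Lemma B.2, it pays $m$ times the honest payoff. Strictness persists for small $\delta>0$ by continuity, and the ratio tends to $m$. □

### Proof of Theorem 4.4

*Part 1: upper bound.* Fix $\eta\in(0,1)$. By the Weierstrass approximation theorem, there is a polynomial $\psi$ with

$$\frac{1-\eta}{\max(u,p)}\le\psi(u)\le\frac1{\max(u,p)}\qquad\text{on }[0,1].$$

Consider weighted agreement with

$$w_y(Q)=\psi(Q(y))\prod_{z\ne y}Q(z)\psi(Q(z)).$$

Every monomial in $Q$ is the mean of a product of report indicators on distinct tasks. So $w_y(Q)$ has an unbiased estimate from finitely many other tasks. Multiplying this estimate by an independent two-task RPTSC score implements the mechanism.

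For all $Q$ we have $0\le w_y(Q)\le1/p$. For $P\ge p$ we have $w_y(P)=c/P(y)$, where $c=\prod_zP(z)\psi(P(z))\ge(1-\eta)^k$. Against honest peers, report $y$ thus earns $c\,r_\theta(x,y)$, so the mechanism is proper.

For each pair of types, the honest value of (4) is $c\,d(\mathcal X)$. Lemma B.1 with $\phi(u)=u$ bounds every value of (4) by $d(\mathcal X)/(2p)$. Letting $\eta\to0$ gives the upper bound.

*Part 2: setting up the lower bound.* Let $\tau$ be $(p,\Delta)$-proper, and assume that $\mathrm{CR}=\mathrm{CR}(\tau)$ is finite. If $kp>1/2$, then Theorem 4.2 already gives

$$\mathrm{CR}\ge\rho(k,\Delta)\ge\Delta\lfloor k/2\rfloor\ge\frac{2\Delta k}5\ge\frac{\Delta}{5p}.$$

So assume $kp\le1/2$. Take $k_1=3$ and $k_2=k-3$. Let $P$ equal $p$ on $\mathcal X_2$ and $q=(1-k_2p)/3$ on $\mathcal X_1$. Then $q\ge\max(p,1/6)$.

Let $V_i(s_1,s_2)$ be the polynomial $\sum_{y\in\mathcal X_i}U_y$, evaluated at $Q=P$ and $K=K(s_1,s_2)$. For small $s_1,s_2\ge0$, choose vectors $M_y$ with this Gram matrix. They sum to zero on each part, and they form the honest summary of the one-type population with $v_y=M_y/P(y)$.

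Since $U_y=\langle M_y,g_y\rangle$, the polynomial $V_i$ vanishes when $s_i=0$. In particular, $V_1=s_1\Lambda(s_1,s_2)$ for a polynomial $\Lambda$.

For small $s_1,s_2>0$, the one-type population is admissible, so $\langle M_y,g_y-g_z\rangle>0$ whenever $y\ne z$. Summing over $y,z\in\mathcal X_1$ gives $3V_1>0$. Hence $\Lambda>0$ for such $s_1,s_2$.

*Part 3: rare labels must pay more.* We claim that, for small $s_1,s_2>0$,

$$V_2(s_1,s_2)\ge\frac{\Delta q}{p}\,s_2\,\Lambda(s_1,s_2). \tag{8}$$

Fix $\Delta'\in(0,\Delta)$. For $y\ne y'$ in $\mathcal X_2$ and $z\ne z'$ in $\mathcal X_1$, define

$$h=\frac{p(k_2-1)}{s_2}(M_y-M_{y'})+\Delta'\,\frac{q(k_1-1)}{s_1}(M_z-M_{z'}).$$

Then $\langle h,M_x\rangle/P(x)$ equals $1,-1,\Delta',-\Delta'$ at $x=y,y',z,z'$ respectively, and is zero elsewhere.

For each quadruple, introduce a type whose evaluation is $y$ or $y'$ with equal probability, with vectors $\eta h$ and $-\eta h$. Give these types equal probabilities that total $\eta$. For each $x\in\mathcal X_2$, they contribute $\eta/k_2$ to the prior and $\eta^2(p/s_2)M_x$ to the honest summary. They contribute nothing on $\mathcal X_1$.

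Add one more type, numbered 0, with probability $1-\eta$ and with

$$(1-\eta)P_0(x)=P(x)-\frac{\eta}{k_2}\mathbb 1[x\in\mathcal X_2],\qquad(1-\eta)P_0(x)\,v_{0,x}=\Bigl(1-\frac{\eta^2p}{s_2}\mathbb 1[x\in\mathcal X_2]\Bigr)M_x .$$

For small $\eta>0$, this is a spherical population with honest summary $(P,M)$. It is admissible, because $\Delta'<\Delta$ and each $v_{0,x}$ is a positive multiple of $M_x$. So (P2) gives $\langle h,g_y\rangle>\langle h,g_z\rangle$ for every quadruple.

Average this inequality over quadruples. The cross terms vanish, since the two pairs are independent and each difference has mean zero. Also $\mathbb E[M_{y'}\mid y]=-M_y/(k_2-1)$, which gives

$$\mathbb E\langle M_y-M_{y'},g_y\rangle=\frac{V_2}{k_2-1},$$

and likewise on $\mathcal X_1$. We obtain $pV_2/s_2>\Delta'qV_1/s_1$. Letting $\Delta'\to\Delta$ proves (8).

*Part 4: comparing the equilibria.* Write $\rho=\rho(3,\Delta)=2(1+\Delta)/(2+\Delta)$. Apply Lemma B.3 with $s_1=t(1-\gamma)$ and $s_2=t\gamma$, where $\gamma\in(0,1)$ and $t$ is small. The sorted payoff is at least $V_2(s_1,s_2)$. As $\delta\to0$, the honest payoff tends to $V_1(t/\rho,0)$. By (8),

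$$\frac{\Delta q}{p}\,t\gamma\,\Lambda\bigl(t(1-\gamma),t\gamma\bigr)\le\mathrm{CR}\cdot\frac t\rho\,\Lambda(t/\rho,0).$$

Let $\Lambda_0$ be the nonzero homogeneous part of $\Lambda$ of lowest degree, and call this degree $j-1$. Put $F(\gamma)=\gamma\,\Lambda_0(1-\gamma,\gamma)$. This polynomial has degree at most $j$, is nonnegative on $[0,1]$, and is not identically zero. Moreover, $F'(0)=\Lambda_0(1,0)$. Dividing by $t^j$ and letting $t\to0$ gives

$$\frac{\Delta q}{p}\max_{[0,1]}F\le\mathrm{CR}\cdot\rho^{-j}F'(0).$$

Markov's inequality states that a polynomial $G$ of degree at most $j$ satisfies $\max|G'|\le j^2\max|G|$ on $[-1,1]$ [Borwein and Erdélyi 1995]. Rescaled to $[0,1]$ and applied to $F-\frac12\max F$, it gives $F'(0)\le j^2\max F$. Therefore

$$\mathrm{CR}\ge\frac{\Delta q}{p}\cdot\frac{\rho^j}{j^2}. \tag{9}$$

The inequality $e^x\ge ex$ gives $\rho^j/j^2\ge(\frac e2\ln\rho)^2$. Also $\ln\rho\ge1-1/\rho\ge\Delta/4$. Hence $\rho^j/j^2\ge e^2\Delta^2/64\ge\Delta^2/9$. With $q\ge1/6$, this yields $\mathrm{CR}\ge\Delta^3/(54p)$.

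For a single-peer mechanism, $V_1$ is linear. Then $j=1$, and (9) gives $\mathrm{CR}\ge\Delta/(6p)$. □

### Proof of Theorem 4.5

*(a)* Properness was shown in the proof of Theorem 4.2(a). The stated ratio equals $\rho(k,\Delta)\psi_n(0)/\psi_n(1/k)$. Since $1\le\psi_n\le\psi_n(0)=n-1$ on $[0,1]$, the upper bound follows from (4) and (7).

For the lower bound, take $B$, $z_x$ and $\zeta$ from Part 1 of the proof of Lemma B.3, with $\mathcal X_1=\mathcal X$. Use two types $i=1,2$, with probabilities $\lambda$ and $1-\lambda$ and uniform evaluations. Set $v_{i,x}=\varepsilon_iz^i_x+\delta f_x$, where the three families lie in orthogonal subspaces. As before, the population is regular for small $\varepsilon_1,\varepsilon_2,\delta>0$.

Number the labels $1,\dots,k$. Type 1 reports label 1 on $B$ and label 2 elsewhere. Type 2 reports label 3 on $B$ and label 4 elsewhere. At $\delta=0$,

$$M_1=-M_2=\frac{\lambda\varepsilon_1}k\zeta^1,\qquad M_3=-M_4=\frac{(1-\lambda)\varepsilon_2}k\zeta^2,$$

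and all other $M_y$ vanish. By (1) and (5), the prescribed report is the only one with positive expected payment. The profile is thus a strict equilibrium, and it remains one for small $\delta>0$.

In any profile, $W=\sum_y\psi_n(Q(y))\|M_y\|^2$. Letting $\delta\to0$ and then $\varepsilon_2\to0$, the payoff ratio tends to

$$\frac{\bigl(\psi_n(Q(1))+\psi_n(Q(2))\bigr)\,\|\zeta\|^2}{\psi_n(1/k)\operatorname{tr}Z}.$$

Since $Q(1)+Q(2)=\lambda$, letting $\lambda\to0$ and using (5) gives the claim.

*(b)* The choice of $n$ ensures that $\max(u,\Delta)\le u\psi_n(u)\le1$ for $u\ge p$. Against honest peers, a truthful report therefore earns at least $\Delta r_\theta(x,x)$. A report $y\ne x$ earns at most $r_\theta(x,y)^+$, which is strictly smaller. So RPTSC is proper.

In a regular population, (4) is at most

$$(n-1)\sum_{x,x'}A(x,x')^+\le(n-1)\sum_xd(x)\bigl(P(x)+\Delta\bigr).$$

Its honest value is $\sum_xd(x)P(x)\psi_n(P(x))\ge\sum_xd(x)\max(P(x),\Delta)$. The ratio is thus at most $2(n-1)$. □

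### Proof of Proposition 4.6

Let $Q_\theta$ be the report distribution of type $\theta$, and let $\nu_\theta=\sum_y(Q_\theta(y)-1/k)^2$. The fine (3) has mean $\frac{k^2}2\mathbb E\,\nu_\theta$. This is nonnegative, vanishes under honesty, and is unaffected by the worker's own reports. The claims about strictness and guessing follow.

For optimality, it suffices to show that every pair of types satisfies

$$\sum_{x,x',y}S_\theta(y|x)S_{\theta'}(y|x')A(x,x')\le\operatorname{tr}A+\frac{k^2}4(\nu_\theta+\nu_{\theta'}). \tag{10}$$

Indeed, after averaging over both types, the last term equals the mean fine.

Regularity, applied to the pair in both orders, gives $A(x,x')\le\min(A(x,x),A(x',x'))$. Also $0<A(x,x)\le1/k$. Put

$$E_t=\{x:A(x,x)>t\},\qquad a^t_y=\sum_{x\in E_t}S_\theta(y|x),\qquad b^t_y=\sum_{x\in E_t}S_{\theta'}(y|x).$$

The left side of (10) is at most $\int_0^{1/k}\langle a^t,b^t\rangle\,dt$, while $\operatorname{tr}A=\int_0^{1/k}|E_t|\,dt$.

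Fix $t$, write $a=a^t$, and let $\xi=\sum_y(a_y-1)^+$. We claim that

$$\|a\|^2-|E_t|=\sum_ya_y(a_y-1)\le2\xi^2 .$$

The coordinates above 1 contribute at most $\xi+\xi^2$, which settles the case $\xi\ge1$. Suppose that $\xi<1$. The remaining coordinates sum to an integer minus $\xi$. A sum of independent Bernoulli variables with these coordinates as means is integer-valued, so its variance $\sum a_y(1-a_y)$ is at least $\xi(1-\xi)$. Subtracting this from $\xi+\xi^2$ proves the claim.

Since $a_y\le kQ_\theta(y)$, we have $\xi\le\frac k2\sum_y|Q_\theta(y)-1/k|$, and hence $\xi^2\le k^3\nu_\theta/4$. The same argument applies to $b^t$. Therefore

$$\langle a^t,b^t\rangle\le\tfrac12\bigl(\|a^t\|^2+\|b^t\|^2\bigr)\le|E_t|+\frac{k^3}4(\nu_\theta+\nu_{\theta'}).$$

Integrating over $t\in[0,1/k]$ gives (10). □
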